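# On the Topology of the Planar Bounded Distortion Mapping Problem without Harmonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The harmonic mappings of a simply-connected planar domain with bounded distortion admit a convex characterization. We ask how much of this survives without harmonicity. We consider all locally injective, orientation-preserving, locally Lipschitz mappings of a simply-connected planar domain whose singular values lie in a fixed interval $[\sigma,\Sigma]$. Each of them can be deformed to a similarity without ever shortening a curve or exceeding $\Sigma$. Hence any two can be interpolated with no loss in the bounds. Modulo rigid motions, and for locally uniform convergence, the whole space is moreover cell-like: it contracts to a point inside each of its neighborhoods. Connectedness can fail on an annulus and on a topological ball in $\mathbb R^3$. We impose no separate bound on conformal distortion and no positional constraints, and the interpolating mappings need not be smooth.

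**Keywords:** bounded distortion, locally injective mappings, shape interpolation, expansive motions

## 1 Introduction

Many tasks in geometry processing search for a planar mapping whose singular values lie between two given bounds. The search space is nonconvex, and solvers that start from the identity often stop far from the desired answer. Levi and Weber [2016] showed that for harmonic mappings of a simply-connected domain, a change of variables makes the space convex. Their construction rests on holomorphic functions. It leaves open whether the space of all bounded distortion mappings is equally benign, or even connected. A sheet of limited stretch might be *locked* in a pose from which it cannot return to rest.

A small example shows the difficulty. A linear mapping is easily relaxed, by raising both singular values to $\Sigma$ while keeping the principal axes. Let us try this pointwise. In coordinates $z=e^{\rho+i\theta}$, consider the metrics
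$$\tfrac14e^{2\rho}\Big[(\sqrt3\,d\rho+d\theta)^2+s^2(\sqrt3\,d\theta-d\rho)^2\Big].$$
They stretch by $1$ and by $s$ along two families of spirals, and their cone angle at the origin is $\pi(1+3s^2)/(2s)$. This is $2\pi$ for $s=1/3$, which gives a spiral mapping, and for $s=1$, which gives the identity. No value in between comes from a planar mapping. A relaxation exists nevertheless. Let $s=s(\rho)$ be an increasing solution of $3ss'=(3s-1)(1-s)$. The metric is then flat with no cone point, and translating $s$ in $\rho$ unwinds the spiral from the outside in.

We prove that such a relaxation exists for every bounded distortion mapping of every simply-connected planar domain (Theorem 3). We also prove that all these mappings can be relaxed simultaneously, up to an arbitrarily small error (Theorem 4). Modulo rigid motions, the space therefore has the Čech cohomology of a point, as a compact convex set does.

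The main idea is to discretize the mapping by taut strings between marked points, rather than by triangles. The length allowed to each string is measured on a very large sphere. This slight curvature forces the fully stretched strings into a planar pattern that cannot resist expansion until the sheet is almost at rest.

## 2 Related Work

Lipman [2012] optimizes over convex pieces of the bounded distortion space of a mesh. Chen and Weber [2015] reduce the constraints on a harmonic mapping to the boundary. Levi and Weber [2016] give the convex characterization, and Chien et al. [2016] interpolate harmonic mappings with bounded distortion. For general mappings, conformal distortion alone is governed by the Beltrami coefficient [Ahlfors 2006], and Chen et al. [2013] control it by blending metrics and then flattening. Flattening does not preserve bounds on the singular values.

A smooth mapping of a star-shaped domain can be relaxed by the dilations $f(tz)/t$. Eppstein [2022] uses this device for isometric surfaces in space, and also gives locked examples there. It is unavailable on general simply-connected domains, for which we know of no earlier proof of connectedness. We do not address factorization into mappings of small distortion [Freedman and He 1988], which requires paths in a stronger topology.

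The closest work in method is the carpenter's rule theorem of Connelly, Demaine and Rote [2003] on the expansive unfolding of polygons. We borrow their duality between expansive motions and stresses, and their maximum principle for the Maxwell–Cremona lifting. The role of pointed graphs is due to Streinu [2005]. Pardon [2009] extended the theorem to rectifiable curves, and our passage to a limiting path follows his.

The principle that maximally stretched geodesics do not cross is due to Thurston [1986]; see also [Guéritaud and Kassel 2017]. Wolenski [2018] studies the related comparison of Lipschitz constants with geodesic lengths on flat surfaces.

## 3 Background

**Flat disks.** A *flat disk* $N$ is a closed oriented disk glued from finitely many Euclidean triangles, with total angle $2\pi$ at interior vertices. Boundary angles are unrestricted. It has an orientation-preserving *developing map* to $\mathbb C$, isometric on each triangle.

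We fix finitely many *marks* in $N$, including all corners. A *chord* is a straight path between two marks with no mark in between. It is either a *boundary edge* or an *interior* chord. There is a *Delaunay triangulation* by chords, whose vertices are the marks, in which the two angles opposite an interior edge sum to at most $\pi$ [Bobenko and Springborn 2007].

**Geodesics.** Let $\tilde N$ be the metric completion of the universal cover of $N$ minus its interior marks. Its *vertices* are the points above marks. The directions at a vertex form a line above an interior mark, and an interval above a boundary mark.

Both $N$ and $\tilde N$ are CAT(0), by the link condition [Bridson and Haefliger 1999, Chapters II.1 and II.5]. We use the following consequences.

- Geodesics are unique. A geodesic between vertices is a chain of chords, whose two directions at each intermediate vertex differ by at least $\pi$.
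- Along a unit speed geodesic $\gamma$, the function $d(\gamma(t),c)^2-t^2$ is convex for every point $c$.
- The angle between two geodesics, truncated at $\pi$, is at most the corresponding angle of the Euclidean comparison triangle.

**Cell-like sets.** A nonempty compact subset of a Fréchet space is *cell-like* if it can be contracted to a point inside each of its neighborhoods. Equivalently, it is homeomorphic to the intersection of a decreasing sequence of compact absolute retracts [Hyman 1969].

## 4 The Bounded Distortion Space

Throughout, $\Omega\subset\mathbb C$ is a simply-connected domain, with no assumption on its boundary. The singular values of the Jacobian matrix of $f$ are $\sigma_f\le\Sigma_f$.

**Definition 1** ($\mathcal{BD}$ space). For constants $0<\sigma\le\Sigma<\infty$, the space $\mathcal{BD}$ consists of the locally Lipschitz, locally injective, orientation-preserving mappings $f:\Omega\to\mathbb C$ with $\sigma\le\sigma_f\le\Sigma_f\le\Sigma$ almost everywhere. It is a subset of $C(\Omega,\mathbb C)$, with the topology of locally uniform convergence.

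We scale so that $\Sigma=1$. Put $\delta(x)=\min(1,\operatorname{dist}(x,\partial\Omega))$, and call $(x,y)$ a *near pair* if $|x-y|<\sigma\delta(x)/4$. Every $f\in\mathcal{BD}$ satisfies
$$\sigma|x-y|\le|f(x)-f(y)|\le|x-y|\quad\text{for all near pairs.}\tag{1}$$
Indeed, $f$ is locally quasiconformal, so its local inverses are $1/\sigma$-Lipschitz. The inverse at $f(x)$ therefore continues along rays to the disk of radius $\sigma\delta(x)$, which gives (1) [John 1968]. Conversely, (1) implies that $f$ or $\bar f$ is in $\mathcal{BD}$.

Choose coordinates in which $(0,z_1)$ is a near pair with $z_1>0$. Let $\mathcal{BD}_0$ be the subset where $f(0)=0$ and $f(z_1)>0$. It is compact by the Arzelà–Ascoli theorem, and $\mathcal{BD}$ is its product with the group of rigid motions.

**Definition 2.** Write $f\preceq g$ if $\operatorname{length}(f\circ\gamma)\le\operatorname{length}(g\circ\gamma)$ for every curve $\gamma$ in $\Omega$. A set $\mathcal U\subset\mathcal{BD}_0$ is *upward closed* if $f\in\mathcal U$, $g\in\mathcal{BD}_0$ and $f\preceq g$ imply $g\in\mathcal U$.

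**Theorem 3** (Unfolding). *Every $f\in\mathcal{BD}_0$ is joined to the identity by a path $(f_t)_{0\le t\le1}$ in $\mathcal{BD}_0$ with $f_s\preceq f_t$ for $s\le t$. The path is also continuous in $W^{1,p}_{\rm loc}$ for $1\le p<\infty$.*

**Theorem 4** (Cell-likeness). *The space $\mathcal{BD}_0$ is cell-like. So is each of its nonempty, closed, upward closed subsets.*

The second statement covers, for example, an added lower bound on the Jacobian determinant that varies over $\Omega$, provided it is feasible.

**Corollary 5.** *Any two mappings in $\mathcal{BD}$ are joined by a path in $\mathcal{BD}$. The space $\mathcal{BD}_0$ is homeomorphic to the intersection of a decreasing sequence of spaces, each homeomorphic to a compact convex set.*

*Proof.* The first claim follows from Theorem 3. By Theorem 4, $\mathcal{BD}_0\cong\bigcap A_n$ for decreasing compact absolute retracts $A_n$. Each $A_n\times[0,1/n]^{\mathbb N}$ is homeomorphic to the Hilbert cube, by Edwards' theorem [Chapman 1976]. ∎

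Simple connectivity is needed. On $1<|z|<2$, both $z^2$ and $3z$ have singular values in $[2,4]$. They lie in different components, distinguished by the winding number of $f(z+\epsilon)-f(z)$ along $|z|=3/2$ for small fixed $\epsilon$. The dimension matters too, because a corner of a box can be popped inside out.

**Proposition 6.** *For some $\sigma<1$ and some domain in $\mathbb R^3$ homeomorphic to a ball, the analogue of $\mathcal{BD}$ with bounds $[\sigma,1]$ is disconnected.*

*Proof.* Take the three faces of the unit cube at the origin, and round them within distance $\kappa$ of the axes. This gives a smooth open disk $M$ with unit normal $n$. For $\tau\ll\kappa$, the points
$$x+tn(x),\qquad x\in M,\quad |t|<\tau+\tfrac1{10}\max(0,\operatorname{dist}(x,\text{axes})-2\kappa)$$
form a topological ball that contains a convex wedge around each face. Pick $o,a_1,a_2,a_3\in M$ within $O(\kappa)$ of the origin and of the midpoints of the three shared edges. Put $J(f)=\det(f(a_i)-f(o))_{i=1}^3$.

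As $\kappa\to0$ and $\sigma\to1$, admissible mappings with $f(o)=0$ subconverge to rigid motions on each wedge, since (1) holds in any dimension. These motions agree on the shared edges, because adjacent wedges are joined there by paths of length $O(\kappa)$. Hence $|J|\to1/8$, uniformly in $\tau$.

Fix $\kappa$ and $\sigma$ so that $J$ never vanishes. The mapping $x+tn\mapsto -x+tn$ preserves orientation, and its singular values tend to $1$ as $\tau\to0$. For small $\tau$, a slightly shrunken copy is admissible, and its $J$ has the opposite sign to that of the identity. ∎

## 5 Discretization

### 5.1 Strings and States

Let $D$ be a flat disk with set of marks $P$, developed to positions $p_x$, $x\in P$. We call the chords of $D$ *strings*.

**Definition 7** (State). A *state* consists of a developed flat disk $N$ and an orientation-preserving homeomorphism $h:D\to N$, where the marks of $N$ are $h(P)$. The developed position of $h(x)$ is $q_x$, and we require $q_x=0$ at one fixed mark. States are identified under isometries that respect the development, and under isotopies of $h$ that fix the marks.

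Triangulating $N$ and moving $q$ slightly gives nearby states. We use these neighborhoods as charts, with $q$ as coordinate.

The lift of $h$ gives a bijection $u\mapsto u'$ between the vertices of $\tilde D$ and those of $\tilde N$. For a string $s$ with lift $[u,w]$, its *taut image* is the geodesic $[u',w']$, of length $\ell_s$. For $x,y\in P$, let $d_{xy}$ be the distance in $N$ from $h(x)$ to $h(y)$, and let $E=\sum d_{xy}$, summed over pairs of distinct marks.

Project $\mathbb C$ centrally to a sphere of radius $R$ tangent at $0$. Segments go to arcs of great circles, and lengths do not increase. The *budget* of a path in $D$ or $\tilde D$ is the spherical length of its development. We write $b_s$ for a string and $b(x,y)$ for a straight path $[x,y]$.

**Definition 8** (Feasibility). Let $\mathcal M$ be the set of states with $\ell_s=b_s$ for every boundary edge. A state in $\mathcal M$ is *feasible* if $\ell_s\le b_s$ for all strings. A string is *tight* if $\ell_s=b_s$.

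Geodesics between marks of $D$ are chains of strings. So in a feasible state, $d_{xy}$ is at most the distance from $x$ to $y$ in $D$. In particular, $E$ is at most a constant $E_{\max}$.

The next three propositions are proved in Appendices A, B and C.

**Proposition 9** (Regularity and compactness). *$\mathcal M$ is a smooth Hausdorff manifold. The functions $\ell_s$ and $d_{xy}$ are $C^1$. Their differentials are the sums of the differentials of $|q_u-q_w|$ over the chords $[u,w]$ of the corresponding geodesic.*

*For $r>0$, let $\mathcal K_r$ be the set of feasible states in which $d_{xy}\ge r$ for all $x\neq y$, and $d_{xz}+d_{zy}\ge b(x,y)+r$ for each boundary edge $[x,y]$ and each other mark $z$. Then $\mathcal K_r$ is compact.*

**Proposition 10** (Expansive directions). *Given $D$ and $\eta>0$, the following holds for all large $R$. Consider a feasible state for which no rigid motion brings every $q_x$ to distance less than $\eta$ from $p_x$. Then for each $\varepsilon>0$ there is a tangent vector $v$ to $\mathcal M$ with*
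$$\partial_vE>0,\qquad \partial_v(d_{xy}+\varepsilon E)>0\ \ (x\ne y),\qquad \partial_v\ell_s<0\ \ (s\text{ tight and interior}).\tag{2}$$

**Proposition 11** (Starting states). *Let $\Omega_0\subset\Omega$ be a closed polygonal disk. Let $P_0$ consist of its corners and finitely many interior points, including $0$, and let $\eta>0$. There is a marked flat disk $D\supset\Omega_0$, whose marks in $\Omega_0$ are $P_0$, with the following property. For all large $R$ there is a continuous map $f\mapsto S_f$ from $\mathcal{BD}_0$ to feasible states with $q_0=0$ and*
$$|q_x-f(x)|\le\eta,\qquad d_{xz}\ge\sigma\operatorname{dist}(x,\partial\Omega_0)-\eta\tag{3}$$
*for all $x\in P_0$ and all boundary marks $z$.*

### 5.2 The Unfolding Flow

**Proposition 12.** *In the setting of Proposition 11, for large $R$ there is a continuous family of feasible states $S(f,t)$, with $f\in\mathcal{BD}_0$ and $t\in[0,1]$, such that $S(f,0)=S_f$ and*
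$$d_{xy}(t')\ge d_{xy}(t)-\eta\qquad(x,y\in P,\ t\le t'),\tag{4a}$$
$$d_{xy}(1)\ge|x-y|-\eta\qquad(x,y\in P_0).\tag{4b}$$

*Proof.* Fix $R$ so that Proposition 11 holds, and Proposition 10 holds with $\eta/3$. Let $\mathcal O$ be the open set of states that the latter excludes. By uniqueness of geodesics and compactness of $\mathcal{BD}_0$, all $S_f$ lie in $\mathcal K_{3r}$ for some $r>0$. Choose $\varepsilon$ with $\varepsilon E_{\max}\le\min(r,\eta/3)$.

At each point of $\mathcal K_r\setminus\mathcal O$, extend the vector $v$ to a smooth local field on $\mathcal M$. Shrink its domain so that the inequalities (2) persist and slack strings remain slack. Add finitely many of these fields, weighted by nonnegative bump functions. We obtain a compactly supported field $V$ with three properties:

- $E$ and every $d_{xy}+\varepsilon E$ are nondecreasing along $V$;
- $\partial_V\ell_s\le0$ wherever $\ell_s\ge b_s$;
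- $\partial_VE\ge c>0$ on $\mathcal K_r\setminus\mathcal O$.

The flow of $V$ preserves feasibility, and no $d_{xy}$ ever drops by more than $\varepsilon E_{\max}$. This proves (4a) and keeps the orbit of $S_f$ in $\mathcal K_r$. Every such orbit therefore visits $\mathcal O$ before time $T=1+E_{\max}/c$. At that moment $d_{xy}\ge|q_x-q_y|\ge|x-y|-2\eta/3$ for $x,y\in P_0$, so (4b) holds at time $T$. Rescale time by $T$. ∎

## 6 Passing to the Limit

Exhaust $\Omega$ by polygonal disks $\Omega_n$. Choose marks $P_n$ as in Proposition 11 that are $1/n$-dense in $\Omega_n$ and contain $0$ and $z_1$. Apply Proposition 12 with $\eta=1/n$.

Let $(x,y)$ be a near pair of marks, with $x$ in a fixed compact set. For large $n$, (3) and (4a) put every boundary mark at distance at least $\sigma\delta(x)/2$ from $h(x)$, at all times. Feasibility gives $d_{xy}\le|x-y|$. So the geodesic from $h(x)$ to $h(y)$ meets no boundary mark, and is straight. Using (3) and (4a) again,
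$$|f(x)-f(y)|-3/n\ \le\ d_{xy}=|q_x-q_y|\ \le\ |x-y|.\tag{5}$$

Rotate $q$ so that $q_{z_1}>0$. Choose continuous functions $\chi_x\ge0$, supported within $2/n$ of $x\in P_n$, whose sum is $1$ on $\Omega_n$. Define
$$H_n(f,t)=\sum_{x\in P_n}q_x\,\chi_x\ \in C(\Omega,\mathbb C).$$
This is continuous in $(f,t)$. By (3), $H_n(f,0)\to f$ uniformly in $f$.

Let $f_n\to f$ and $t_n\in[0,1]$, along any subsequence. By (5) and the Arzelà–Ascoli argument, $H_n(f_n,t_n)$ has a further subsequence that converges. Its limit $F$ satisfies
$$|f(x)-f(y)|\le|F(x)-F(y)|\le|x-y|\quad\text{for all near pairs.}\tag{6}$$
Thus $F$ lies in $\mathcal{BD}_0$ or in its complex conjugate. These are disjoint compact sets, and the images of $H_n$ approach their union uniformly. Each path $H_n(f,\cdot)$ starts near $\mathcal{BD}_0$, so for large $n$ it stays near $\mathcal{BD}_0$. Hence $F\in\mathcal{BD}_0$ and $f\preceq F$.

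If $t_n=1$, then (4b) makes $F$ a local isometry. So $H_n(f,1)$ tends to the identity, uniformly in $f$.

*Proof of Theorem 4.* Let $\mathcal U$ be nonempty, closed and upward closed. If all $f_n$ lie in $\mathcal U$, so does every limit $F$ above. Hence $H_n(\mathcal U\times[0,1])$ lies in any given neighborhood of $\mathcal U$ once $n$ is large. So do the straight segments from $f\in\mathcal U$ to $H_n(f,0)$, and from $H_n(f,1)$ to the identity. The three homotopies together contract $\mathcal U$ in that neighborhood. ∎

*Proof of Theorem 3.* A subsequence of the continua $H_n(f,[0,1])$ converges in the Hausdorff metric to a continuum $\mathcal C\subset\mathcal{BD}_0$. It contains $f$ and the identity. Order mappings by their distances on near pairs. By (4a) and (5), any two elements of $\mathcal C$ are comparable. By (6), $f$ is the least and the identity is the greatest.

Take a dense sequence of near pairs $(x_k,y_k)$, and put
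$$T(F)=\sum_k2^{-k}|F(x_k)-F(y_k)|.$$
Two elements of $\mathcal C$ with equal $T$ have the same distances on near pairs. They differ by a rigid motion locally, hence globally, and so they coincide. Therefore $T$ is a homeomorphism from $\mathcal C$ onto an interval or a point. Its inverse gives the monotone path.

It remains to prove Sobolev continuity. The tensors $G_t=Df_t^{\mathsf T}Df_t$ increase with $t$, so almost everywhere
$$G_s\le G_t\le\frac{\det G_t}{\det G_s}\,G_s\qquad(s\le t).$$
Jacobian determinants are weakly continuous under locally uniform convergence with bounded gradients. Being monotone in $t$, they are continuous in $L^1_{\rm loc}$. Hence so is $|Df_t|^2=\operatorname{tr}G_t$. Weak continuity and continuity of norms make $Df_t$ continuous in $L^2_{\rm loc}$. Boundedness extends this to all finite $p$. ∎

## 7 Summary and Discussion

On a simply-connected planar domain, constant bounds on the singular values never lock a mapping. Modulo rigid motions, they cut out a cell-like space. Neither conclusion needs harmonicity.

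**Limitations.** Cell-likeness is weaker than contractibility, and we have not shown that $\mathcal{BD}_0$ is itself homeomorphic to a convex set. The dilatation along our paths is at most $(\Sigma-\sigma)/(\Sigma+\sigma)$, but a smaller prescribed bound need not be preserved. The paths need not preserve smoothness, global injectivity or positional constraints, and they do not live on a fixed mesh. The proof gives no rate of convergence.

**Future work.** The natural next question is whether $\mathcal{BD}_0$ is a Hilbert cube when $\sigma<\Sigma$. On the practical side, finding a direction that satisfies (2) is a linear program, which suggests trying taut strings as a basis for interpolation algorithms.

## A Regularity and Compactness – Proof of Proposition 9

When a taut image passes through a vertex, its two directions $\theta^-<\theta^+$ bound an interval of width at least $\pi$. We call this interval a *passage*.

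**Lemma 13.** *Let $\gamma_1,\gamma_2$ be the taut images of lifted interior strings with disjoint interiors.*

*(a) They do not cross transversally at a point other than a vertex.*

*(b) Suppose $\gamma_1$ has the passage $[\theta^-,\theta^+]$ at $w$, and $\gamma_2$ has a direction in $(\theta^-,\theta^+)$ there. Then $\gamma_2$ has a passage at $w$ contained in $[\theta^-,\theta^+]$.*

*Consequently, every passage above an interior mark has width at most $2\pi$.*

*Proof.* Remove the boundary and the vertices from $\tilde N$. What remains is a simply-connected surface, which meets small balls around vertices in contractible sets. Two arcs through this surface with four distinct end vertices thus have an intersection number mod 2 that depends only on the endpoints. For the endpoints of our strings this number is $0$, as the lift of $h$ shows.

If (a) or (b) fails at $w$, the two geodesics share no direction there. By uniqueness of geodesics they meet only at $w$, and their four endpoints are distinct. Push both slightly off the boundary and off their intermediate vertices. In case (b), route $\gamma_1$ around $w$ at radius $2\epsilon$, and route $\gamma_2$ at radius $\epsilon$ unless it ends at $w$. The resulting arcs cross exactly once, a contradiction.

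For the last claim, apply (b) to $\gamma_1$ and its image under the deck transformation that turns around $w$ by $2\pi$. ∎

**Manifold structure.** Transitions between charts are the identity in $q$. The distances in $\tilde N$ between vertices are continuous functions of the state. Two vertices span a chord exactly when no third vertex lies metrically between them. So these distances determine the homotopy classes of the chords, and with $q$ they determine the state. This gives the Hausdorff property.

Let $u_e$ be the unit vector along the oriented boundary edge $e$. If a combination of the differentials of the boundary lengths vanishes, with coefficients $\nu_e$, then $\nu_eu_e$ is the same vector for all $e$. The developed boundary does not lie in a line, so this vector is zero. Hence $\mathcal M$ is a submanifold.

**Differentiability.** Fix a state $S$ and two vertices $u,w$. Distances between vertices are sums of chord lengths, so only finitely many values occur below any bound. For $S^*$ near $S$, the piecewise affine map between the two covers is $(1+o(1))$-bi-Lipschitz.

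Let $u=u_0,\dots,u_k=w$ be the vertices along the geodesic of $S^*$. The number $k$ is bounded. By the finiteness just noted, once $S^*$ is close enough we have, in $S$,
$$d(u,w)=\sum_i d(u_{i-1},u_i),\qquad d(u_{i-1},u_i)=|q_{u_i}-q_{u_{i-1}}|.$$
So the $u_i$ cut the geodesic of $S$ into straight parts. The distance in $S^*$ is $\sum|q^*_{u_i}-q^*_{u_{i-1}}|$. This is one of finitely many smooth functions, all having the same value and the asserted differential at $q$. Differentiability at $S$ follows. The same formula applied at $S^*$ shows that the differential is continuous. The argument for $d_{xy}$ is identical.

**Compactness.** Take a sequence in $\mathcal K_r$, with Delaunay triangulations. Pass to a subsequence in which the labeled combinatorics is constant and $q$ converges. The limiting edge lengths lie in $[r,E_{\max}]$.

Suppose some triangle degenerates, and choose one whose long side $e$ is longest in the limit. By the definition of $\mathcal K_r$, $e$ is not a boundary edge. The angle opposite $e$ tends to $\pi$, so the angle opposite $e$ in the adjacent triangle tends to $0$. That triangle then degenerates with a longer long side, a contradiction. Hence the disks converge to a flat disk $N$.

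Transport the homeomorphisms $h$ to $N$ by the piecewise affine maps. The taut images have bounded length, hence boundedly many chords. By Lemma 13 their passages have bounded width, so only finitely many homotopy classes occur. The classes of the edges of one triangulation of $D$ determine $h$ up to isotopy, by the Alexander method [Farb and Margalit 2012, Section 2.3]. A subsequence therefore lies in one chart and converges. Its limit is in $\mathcal K_r$ by continuity. ∎

## B Expansive Directions – Proof of Proposition 10

Fix a feasible state. Angles in $D$ and $\tilde D$ are measured on the sphere. This does not change whether an angle is less than $\pi$, and the total angle at an interior mark of $D$ remains $2\pi$. If a lifted string is tight, we extend $x\mapsto x'$ along it, matching budget with arclength on its taut image.

**Lemma 14.** *Let $x$ be an interior point of a tight lifted string $s$. Let $c$ be a vertex such that $[x,c]$ is straight and transversal to $s$. Then $d(x',c')<b(x,c)$.*

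*Proof.* We use induction on the distance from the development of $c$ to the line through the development of $s$. This distance takes finitely many values.

Suppose first that $[x,c]$ contains another vertex $c_1$. The induction hypothesis gives $d(x',c_1')<b(x,c_1)$. Feasibility gives $d(c_1',c')\le b(c_1,c)$, since $[c_1,c]$ is a chain of strings. Adding the two proves the claim.

Otherwise, consider the interior points of $s$ that are joined to $c$ by a straight path with no other vertex. They form an open set. Let $(x_0,x_1)$ be its component containing $x$. The limiting paths $[x_i,c]$ are straight. Either $x_i$ is an endpoint of $s$, or $[x_i,c]$ contains another vertex. By feasibility or by the previous paragraph, $d(x_i',c')\le b(x_i,c)$.

Parameterize $y\in[x_0,x_1]$ by budget $t$. The function $d(y',c')^2-t^2$ is convex. The spherical distance $\varrho=b(y,c)$ satisfies
$$(\varrho^2)''=2\varrho'^2+2\varrho\cot\varrho\,(1-\varrho'^2)<2.$$
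So $d(y',c')^2-b(y,c)^2$ is strictly convex. It is nonpositive at both ends, hence negative at $x$. ∎

**Lemma 15.** *Distinct tight lifted strings have disjoint interiors. If two of them leave a vertex at an angle $\alpha\in(0,\pi)$, the initial directions of their taut images differ by less than $\alpha$.*

*Proof.* If a tight string $[c,e]$ crosses a tight string at $x$, Lemma 14 gives $d(c',e')<b(c,x)+b(x,e)=b(c,e)$. This contradicts tightness.

Now let $[u,a]$ and $[u,c]$ be tight, with angle $\alpha$. A point $x\in(u,a)$ close to $u$ is joined to $c$ by a straight path, so $d(x',c')<b(x,c)$. The exponential map of the sphere does not increase distances. So $b(x,c)$ is at most the third side of the Euclidean triangle with sides $b(u,x)$, $b(u,c)$ and included angle $\alpha$. The comparison angle of $x'u'c'$ at $u'$ is therefore less than $\alpha$. ∎

A *cable* is a chord of $N$ that lies on the projection of the taut image of a tight string. Boundary edges are cables. An open sector at a point of $N$ is *free* if it contains no direction of a cable.

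**Lemma 16.** *Every interior point of $N$ has a free sector of angle $\pi$. So does every boundary mark through which the taut image of a tight string passes.*

*Proof.* By Lemmas 15 and 13(a), cables do not cross. This settles the points that are not marks.

Suppose a tight string has a passage above a given mark, and choose one of least width. By Lemma 13(b), a cable direction inside it would give a narrower passage. So the interior of this passage projects to a free sector.

There remains an interior mark $x$ with no such passage. Its cable directions are the initial directions of the taut images of the $m$ tight strings at $x$. We may assume $m\ge3$. Lift these strings in cyclic order to $s_0,\dots,s_m$, where $s_m$ is $s_0$ after one full turn. Let $\alpha_1,\dots,\alpha_m$ be the angles between them, and $\theta_0,\dots,\theta_m$ the directions of their taut images.

If all $\alpha_k<\pi$, Lemma 15 gives $2\pi=|\theta_m-\theta_0|<\sum\alpha_k=2\pi$, which is absurd. So we may assume $\alpha_m\ge\pi$. The other angles are then each less than $\pi$, with sum at most $\pi$. By Lemma 15, $\theta_0,\dots,\theta_{m-1}$ lie in an interval of length less than $\pi$. ∎

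Take $R$ so large that each interior string has a smaller budget than any path in $\partial D$ with the same endpoints. This is possible because Euclidean geodesics in $D$ are unique.

**Lemma 17.** *If no tangent vector satisfies (2), then at every boundary mark the angle of $N$ is at most the spherical angle of $D$.*

*Proof.* **The stress.** By Gordan's alternative, a nontrivial nonnegative combination of the differentials of $E$, of the $d_{xy}+\varepsilon E$, and of the $-\ell_s$ vanishes on the tangent space of $\mathcal M$. Hence the function
$$\sum_{s\text{ tight, interior}}\tau_s\ell_s-\sum\mu_{xy}d_{xy}+\sum_{e\subset\partial D}\nu_e\ell_e$$
has zero differential in $q$, for some $\tau_s\ge0$ and real $\nu_e$. Here either all $\mu_{xy}>0$, or all $\mu_{xy}=0$ and some $\tau_s>0$.

Expand by Proposition 9, and let $\omega_c$ be the total coefficient of the chord $c$. At each mark, $\sum\omega_cu_c=0$, where $u_c$ is the developed unit vector along $c$ pointing away from the mark. At the fixed mark this follows from translation invariance. Every chord is the geodesic between its endpoints. So a chord that is not a cable has $\omega_c\le0$, with strict inequality if $\mu>0$.

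**The lifting.** The chords cut $N$ into faces. Add one exterior face to form a sphere, and give it the function $0$. On crossing a chord $c$ in the direction of its unit normal $n$, add the affine function $-\omega_c\langle n,\,\cdot-q_c\rangle$, where $q_c$ is a developed point of $c$. The increments cancel around marks by equilibrium, and around crossings in pairs.

We obtain a continuous piecewise affine function $\varphi$ on $N$ that vanishes on $\partial N$. It is convex across interior chords with $\omega_c\le0$, and concave across those with $\omega_c\ge0$. In particular, $\varphi$ is convex on a small half-disk in any free sector of angle $\pi$.

We claim that $\varphi\le0$. Otherwise its maximum set lies in the interior. Choose a point $w$ of this set whose development is farthest from $0$. By Lemma 16, $\varphi$ is convex on a short segment centered at $w$. That segment lies in the maximum set, contrary to the choice of $w$.

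**The case $\mu=0$.** All interior chords have $\omega_c\ge0$. So $\varphi$ is concave along straight paths from boundary to boundary, and $\varphi\ge0$. Hence $\varphi=0$, and $\omega_c=0$ on all interior chords. A string with $\tau_s>0$ then has its taut image in the boundary. By the choice of $R$ this gives $\ell_s>b_s$, which is impossible.

**The case $\mu>0$.** Suppose a boundary mark $w$ has a free sector of angle $\pi$. On a small half-disk in it, $\varphi$ is convex, nonpositive and homogeneous about $w$. So it vanishes on the diameter and is linear on the half-disk. However, any triangulation of $N$ has an edge at $w$ inside this sector. That edge is not a cable, so $\varphi$ bends strictly across it. Thus all free sectors at boundary marks have angle less than $\pi$. By Lemma 16, no tight string has a passage there.

List the tight strings at a boundary mark in order, from one boundary edge to the other, with angles $\alpha_k$ between them. Suppose $j$ of these angles are at least $\pi$. They split the list into $j+1$ groups. By Lemma 15, the image directions of each group lie in a closed interval whose length is at most the sum of the angles within the group.

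These intervals contain all cable directions, including both boundary directions. Their complement therefore consists of at most $j$ free sectors, each of angle less than $\pi$. The total angle is at most $\sum\alpha_k$. ∎

*Proof of Proposition 10.* Suppose it fails for a sequence $R\to\infty$. Lemma 17 applies to the offending states. The spherical angles of $D$ tend to the Euclidean ones. By Gauss–Bonnet, $N$ and the Euclidean disk $D$ have the same sum of boundary angles. So each boundary angle of $N$ tends to that of $D$, and the boundary lengths converge as well.

After rigid motions and passage to a subsequence, $q$ tends to a limit $q^\infty$. It equals $p$ on boundary marks, and $|q^\infty_x-q^\infty_y|\le|p_x-p_y|$ along every string.

Interpolate $q^\infty$ linearly on a Delaunay triangulation of $D$. The cotangent weights of interior edges are nonnegative, and boundary edges keep their lengths. So the Dirichlet energy of the interpolant is at most that of the developing map. The developing map is harmonic, hence the unique minimizer for these boundary values. Thus $q^\infty=p$, contrary to the hypothesis on the states. ∎

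## C Starting States – Proof of Proposition 11

All estimates below are uniform in $f\in\mathcal{BD}_0$. The Euclidean length of a string is denoted $|s|$.

**Uniformization.** Identify $\Omega_0$ with the closed unit disk by a fixed orientation-preserving bi-Lipschitz map. By the measurable Riemann mapping theorem, $f=\Phi_f\circ\psi_f$ on $\Omega_0$. Here $\psi_f$ is a quasiconformal homeomorphism onto the closed unit disk that fixes $0$ and $1$ under this identification, and $\Phi_f$ is holomorphic inside. The factorization is unique, and $\Phi_f'\ne0$ by local injectivity.

By Mori's theorem [Ahlfors 2006], $\psi_f$ and $\psi_f^{-1}$ are uniformly Hölder. With uniqueness, this makes $\psi_f$ and $\Phi_f$ continuous in $f$. It also makes $\Phi_f$ uniformly Hölder, with some exponent $a>0$, so $|\Phi_f'(\zeta)|\le C(1-|\zeta|)^{a-1}$.

Give the disk $\Delta_\rho=\{|\zeta|\le\rho\}$, with $\rho<1$, the flat metric $|\Phi_f'||d\zeta|$. Two of its points at small Euclidean distance $\epsilon$ are joined in it by a path of length $O(\epsilon^a)$: move radially inward by $\epsilon$, across, and back out.

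Mark $\Delta_\rho$ by the homeomorphism $\rho\psi_f$. Given $\theta>0$, we claim that for $\rho$ close to $1$, the image of each chord $s$ of $\Omega_0$ is homotopic, relative to the marks, to a path of length at most $|s|+\theta$.

If $s$ is a side of $\Omega_0$, first bend it slightly inward. Cut a short piece off each end. For $\rho$ close to $1$, the image of the remainder under $\psi_f$ lies in $\Delta_\rho$. It is no longer than the remainder, because $f$ does not increase lengths. Join its ends to the two marks by the short paths just described. These stay away from all other marks, and the marks have moved by at most $1-\rho$. So the path has the required homotopy class, and the claim follows.

As $\rho\to1$, the mappings $\psi_f^{-1}\circ(\rho\psi_f)$ tend uniformly to the identity. Hence the developed position of $x\in P_0$ tends to $f(x)$. By (1), its distance from $\partial\Delta_\rho$ is at least $\sigma\operatorname{dist}(x,\partial\Omega_0)-o(1)$.

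**A polygonal boundary.** Fix $\rho$, and put $m\ge4$ equally spaced points inside each side of $\Omega_0$. Their images, with those of the corners, lie on $\partial\Delta_\rho$. Join consecutive ones by straight segments of the flat metric. As $m\to\infty$, these polygons approach the circle in position and in direction. So the enclosed regions are $(1+o(1))$-bi-Lipschitz images of $\Delta_\rho$, under a radial adjustment that fixes all the marked points.

Scale the enclosed region by a factor slightly less than $1$, translate so that $q_0=0$, and call the result $N_f'$. We choose the factor first, then $\theta$, $\rho$ and $m$. In this way (3) holds in $N'_f$, with $z$ any boundary point, and every chord $s$ of $\Omega_0$ has taut length at most $|s|-c$ for a fixed $c>0$. The marked disks $N_f'$ depend continuously on $f$.

**Pockets and spikes.** We must still give the new corners counterparts in the domain, and make the boundary tight.

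For each side $e$ of $\Omega_0$, take a regular $(m+1)$-gon of large side length $\Lambda_1$. Cut off one corner symmetrically along a segment of length $|e|$, and glue this *pocket* to $e$. The gluing is abstract, so overlaps in the plane do not matter. Collapsing each pocket into a thin neighborhood of its side gives a homeomorphism onto $\Omega_0$. We choose it to fix $P_0$ and to send the $m$ new corners to the $m$ points on $e$. The enlarged disk is thereby identified with $N_f'$.

On every boundary edge of both disks, glue an isosceles *spike* with legs of length $\Lambda_2\gg\Lambda_1$. This gives $D$, $N_f$ and a homeomorphism between them, under which corresponding boundary edges have equal length. The estimates (3) persist.

A string with both ends in $\Omega_0$ stays in $\Omega_0$, since a straight path cannot cross the same side twice. It therefore has $\ell_s\le|s|-c$.

Let $s$ be any other interior string, with $k\in\{0,1,2\}$ endpoints at tips of spikes. It meets $\Omega_0$ in at most one segment, which crosses each edge of a fixed triangulation at most once. So, apart from $k$ legs, its image belongs to a finite list of homotopy classes that does not depend on $\Lambda_1$ or $\Lambda_2$. Hence
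$$\ell_s\le k\Lambda_2+C,$$
with $C$ independent of $f$, $\Lambda_1$ and $\Lambda_2$.

If $k=0$, then $s$ starts at a new corner of a pocket and runs at least $\Lambda_1/3$ inside it. If $k\ge1$, then $s$ has length $\Lambda_2-o(1)$ in each of its spikes as $\Lambda_2\to\infty$, and crosses the base almost perpendicularly. Since the pockets have obtuse angles, it again runs at least $\Lambda_1/3$ inside a pocket. Choosing $\Lambda_1$ large and then $\Lambda_2$ large gives
$$|s|\ge k\Lambda_2+\Lambda_1/4\ge\ell_s+1.$$

Finally, budgets tend to Euclidean lengths as $R\to\infty$. Rebuild the spikes of $N_f$ on the same bases, with legs whose lengths are exactly the budgets of the corresponding legs of $D$. For large $R$ the strict inequalities for interior strings persist, and so does (3). The resulting states $S_f$ are feasible and depend continuously on $f$. ∎
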